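\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of the Shapley--Folkman-type Theorem\\
for Integrally Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Murota and Tamura bounds the distance between a Minkowski sum
of integrally convex sets and its convex hull.
This paper gives a short, self-contained proof with the same constants,
for both the maximum norm and the Euclidean norm.
The inductive construction at the heart of the original proof
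is replaced by a single linear inequality.
\end{abstract}

\noindent
{\bf Keywords}: Discrete convex analysis, Integrally convex set,
Minkowski sum, Rounding, Shapley--Folkman theorem

\section{Introduction}
\label{SCintro}

A sum of many small sets is almost convex.
The Shapley--Folkman theorem, which makes this principle precise,
comes from equilibrium theory (Starr \cite{Sta69})
and is now a standard tool in optimization (Bertsekas \cite{Ber09})
and convex geometry
(Fradelizi--Madiman--Marsiglietti--Zvavitch \cite{FMMZ18}).

We write $\overline{S}$ for the convex hull of $S \subseteq \RR^{n}$, and
\[
 S_{1}+\cdots+S_{m}
 = \{ v^{1}+\cdots+v^{m} \mid v^{i} \in S_{i} \ (i=1,\ldots,m) \}
\]
for the {\em Minkowski sum} of $S_{1},\ldots,S_{m} \subseteq \RR^{n}$.
The Shapley--Folkman lemma says that each point of
$\overline{S_{1}+\cdots+S_{m}}$ is a sum of points $y^{i} \in \overline{S_{i}}$
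with $y^{i} \notin S_{i}$ for at most $n$ indices $i$.
The Shapley--Folkman--Starr theorem turns this into a Euclidean distance bound.

Murota--Tamura \cite{MT} obtained a version for integrally convex summands:
every point of $\overline{S_{1}+\cdots+S_{m}}$ lies within
$(1-1/n)\min(n,m)$ of the sum in the maximum norm.
They also gave a Euclidean bound.
Their proof quotes the two classical results above,
and most of its effort goes into the factor $1-1/n$.
That factor comes from a lemma on subsets of $\{0,1\}^{n}$
\cite[Lemma 4.1]{MT}, proved by constructing a chain of $n-1$ partitions.

The same factor appears in an earlier theorem of Ivanov \cite[Theorem 1]{Iva15}:
if $T$ is a subset of the unit ball of a normed space of dimension $n \geq 2$,
then every point of $\overline{T}$ is at distance at most $2(1-1/n)$ from $T$.
This implies the lemma of Murota and Tamura,
and so provides a second, topological, route to their theorem.

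The aim of this paper is to give a proof that needs
neither the partitions nor topology.
The required point is found by minimizing one sum of coordinates.
None of the results mentioned above is assumed.
Section~\ref{SCprelim} recalls the definitions,
Section~\ref{SCresult} states the theorems and
compares the argument with earlier work,
and Section~\ref{SCproof} contains the proofs.

\section{Preliminaries from Discrete Convex Analysis}
\label{SCprelim}

\subsection{Integrally convex sets}

The {\em integral neighborhood} of $y \in \RR^{n}$ is
\[
 {\rm N}(y) = \{ v \in \ZZ^{n} \mid |y_{k}-v_{k}| < 1 \ (k=1,\ldots,n) \}.
\]
It lies in a translate of $\{0,1\}^{n}$, namely
$\lfloor y \rfloor + \{0,1\}^{n}$.
A nonempty set $S \subseteq \ZZ^{n}$ is {\em integrally convex}
\cite[Section 3.4]{Mdca} if
\begin{equation} \label{icdef}
 y \in \overline{S \cap {\rm N}(y)}
 \qquad \mbox{for all } y \in \overline{S}.
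\end{equation}
For instance, all nonempty subsets of $\{0,1\}^{n}$ have this property.

\subsection{Minkowski sums}

A sum of integrally convex sets may miss integer points of its convex hull.

\begin{example}[{\cite[Example 3.15]{Mdca}}] \label{EXhole}
The sum of $\{(0,0),(1,1)\}$ and $\{(1,0),(0,1)\}$ consists of
$(1,0)$, $(0,1)$, $(2,1)$, and $(1,2)$.
Their centroid $(1,1)$ is at distance $1$ from each of them,
in both the maximum norm and the Euclidean norm.
\end{example}

\section{Results}
\label{SCresult}

For positive integers $n$ and $m$, put
\[
 \mu = \min(n,m), \qquad
 \alpha(n,m) = \Bigl(1-\frac{1}{n}\Bigr)\mu, \qquad
 \beta(n,m) = \frac{1}{2}\sqrt{n\mu}.
\]
The following are the two forms of the main theorem of
Murota and Tamura \cite[Theorems 3.1 and 3.2]{MT}.

\begin{theorem} \label{THinf}
Suppose that $n \geq 2$ and that $W = S_{1}+\cdots+S_{m}$ is a sum of
integrally convex subsets of $\ZZ^{n}$.
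Then each $x \in \overline{W}$ admits a point $z \in W$ with
$\|x-z\|_{\infty} \leq \alpha(n,m)$.
When $x$ is an integer vector,
$\|x-z\|_{\infty} \leq \lfloor \alpha(n,m) \rfloor = \min(n,m)-1$.
\end{theorem}

\begin{theorem} \label{THtwo}
Suppose that $n \geq 1$ and that $W = S_{1}+\cdots+S_{m}$ is a sum of
integrally convex subsets of $\ZZ^{n}$.
Then each $x \in \overline{W}$ admits a point $z \in W$ with
$\|x-z\|_{\infty} \leq \|x-z\|_{2} \leq \beta(n,m)$.
When $x$ is an integer vector,
$\|x-z\|_{\infty} \leq \lfloor \beta(n,m) \rfloor$.
\end{theorem}

Which of $\alpha$ and $\beta$ is smaller depends on $(n,m)$;
see \cite[Proposition 3.3]{MT}.
As a by-product, not needed for the two theorems,
we get one maximum-norm bound that is at least as good as both
when $n,m \geq 2$.

\begin{proposition} \label{PRgamma}
For $W$ as in Theorem~\ref{THtwo},
each $x \in \overline{W}$ admits a point $z \in W$ with
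\[
 \|x-z\|_{\infty} \leq \gamma(n,m) := \frac{n\mu}{n+\mu}.
\]
If $n,m \geq 2$, then $\gamma(n,m) \leq \min\{\alpha(n,m),\beta(n,m)\}$,
and this inequality is strict if $2 \leq m < n$.
\end{proposition}

\begin{remark} \label{RMcompare}
As in \cite{MT}, we localize the summands, shrink most of them to single points,
and then round. The steps relate to earlier work as follows.

\begin{itemize}
\item
The main simplification is in the rounding step, Lemma~\ref{LMcube}.
The corresponding argument in \cite[Section 4.2]{MT} proceeds by contradiction,
carries several inequalities through an induction on nested partitions,
and ends with two cases, one of which needs a separate claim.
Ours chooses one point by averaging and checks its coordinates.
It works for any subset of a solid cube,
so it is applied only once, to the whole sum.

\item
For finite sets, the statement of Lemma~\ref{LMcube}
is the maximum-norm case of Ivanov's theorem;
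what we offer is the proof.
Ivanov \cite{Iva15} shows that a closed ball minus an open ball is connected,
and then invokes the strengthening of Carath\'eodory's theorem
for connected sets. Neither fact is needed here.

\item
Doerr \cite{Doe04} used linear programming to prove rounding bounds
of the same form for totally unimodular matrices.
The idea of building a linear objective from the nearly integral coordinates
is, as we recall it, due to that work.
Our use of it requires no integrality.

\item
The localization to $S_{i} \cap {\rm N}(y^{i})$ is taken from \cite{MT}.
The count \eqref{count} is the standard Carath\'eodory-type argument
for the Shapley--Folkman lemma
(Zhou \cite{Zho93}, Bertsekas \cite[Proposition 5.7.1]{Ber09}).
Maggiar--Candogan \cite{MC26} combine these two steps for M-convex functions.
The variance argument for Theorem~\ref{THtwo} goes back to Cassels \cite{Cas75}.
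These steps take a few lines each and are written out in full.
\end{itemize}
\end{remark}

\section{Proofs}
\label{SCproof}

\subsection{Proofs of Theorems \ref{THinf} and \ref{THtwo}}
\label{SCproofmain}

Theorem~\ref{THinf} rests on the following lemma,
proved in Section~\ref{SCproofcube}.

\begin{lemma} \label{LMcube}
Let $n \geq 2$ and $d > 0$, and let $T$ lie in a translate of $[0,d]^{n}$.
Then each $x \in \overline{T}$ admits a point $z \in T$ with
$\|x-z\|_{\infty} \leq (1-1/n)\,d$.
\end{lemma}

Let $x \in \overline{W}$. Consider representations
\begin{equation} \label{rep}
 x = \sum_{i=1}^{m} \sum_{v \in T_{i}} \lambda_{iv}\, v,
 \qquad \lambda_{iv} \geq 0,
 \qquad \sum_{v \in T_{i}} \lambda_{iv} = 1 \quad (i=1,\ldots,m),
\end{equation}
in which each $T_{i}$ is a subset of $S_{i}$ lying in a translate of $\{0,1\}^{n}$.
Such a representation exists.
Indeed, the convex set $\overline{S_{1}}+\cdots+\overline{S_{m}}$ contains $W$,
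so $x = y^{1}+\cdots+y^{m}$ with $y^{i} \in \overline{S_{i}}$,
and by \eqref{icdef} we may take $T_{i} = S_{i} \cap {\rm N}(y^{i})$.

Fix a representation \eqref{rep} with $\sum_{i} |T_{i}|$ as small as possible. Then
\begin{equation} \label{count}
 |T_{1}| + \cdots + |T_{m}| \leq m+n.
\end{equation}
Otherwise the $n+m$ homogeneous linear equations
\[
 \sum_{i=1}^{m} \sum_{v \in T_{i}} c_{iv}\, v = 0,
 \qquad
 \sum_{v \in T_{i}} c_{iv} = 0 \quad (i=1,\ldots,m)
\]
have a nonzero solution $c$, which must have a positive entry.
For $t = \min\{ \lambda_{iv}/c_{iv} \mid c_{iv} > 0 \}$,
the coefficients $\lambda_{iv} - t c_{iv}$ satisfy \eqref{rep},
and one of them is zero.
Deleting the corresponding point contradicts minimality.

Since every $T_{i}$ is nonempty, \eqref{count} shows that
{\em all but at most $\mu$ of the sets $T_{i}$ are singletons}.

\begin{proof}[Proof of Theorem~\ref{THinf}]
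By the last observation, $T = T_{1}+\cdots+T_{m} \subseteq W$
lies in a translate of $[0,\mu]^{n}$.
By \eqref{rep} we have $x \in \overline{T}$
(give $v^{1}+\cdots+v^{m}$ the weight $\prod_{i} \lambda_{i v^{i}}$).
Lemma~\ref{LMcube} with $d=\mu$ gives $z \in W$ with
$\|x-z\|_{\infty} \leq \alpha(n,m)$.
If $x \in \ZZ^{n}$, this distance is an integer, and
$\lfloor \alpha(n,m) \rfloor = \lfloor \mu - \mu/n \rfloor = \mu-1$
because $0 < \mu/n \leq 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THtwo}]
Choose $X^{i} \in T_{i}$ independently at random,
with $\Pr(X^{i}=v) = \lambda_{iv}$.
Then $Z = X^{1}+\cdots+X^{m}$ takes values in $W$ and has mean $x$.
Each coordinate $X^{i}_{k}$ is a shifted $\{0,1\}$-valued variable,
so its variance is at most $1/4$, and is zero if $T_{i}$ is a singleton. Hence
\[
 \mathbb{E}\, \|x-Z\|_{2}^{2}
 = \sum_{k=1}^{n} \sum_{i=1}^{m} {\rm Var}(X^{i}_{k})
 \leq \frac{n\mu}{4} = \beta(n,m)^{2},
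\]
and some value $z$ of $Z$ satisfies
$\|x-z\|_{\infty} \leq \|x-z\|_{2} \leq \beta(n,m)$.
If $x \in \ZZ^{n}$, then $\|x-z\|_{\infty}$ is an integer,
which gives the last assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{LMcube}}
\label{SCproofcube}

After translating and scaling, we may assume that
$d=1$ and $T \subseteq [0,1]^{n}$.
After applying reflections $u_{k} \mapsto 1-u_{k}$ to both $T$ and $x$,
we may also assume that $x_{k} \leq 1/2$ for all $k$.
Let $K = \{ k \mid x_{k} \leq 1/n \}$, which may be empty.
Since $x$ is a convex combination of points of $T$, some $z \in T$ satisfies
\begin{equation} \label{key}
 \sum_{l \in K} z_{l} \leq \sum_{l \in K} x_{l}.
\end{equation}
For every $k$ we have $x_{k} - z_{k} \leq 1/2 \leq 1-1/n$.
It remains to bound $z_{k}-x_{k}$.
If $k \notin K$, then $z_{k} \leq 1$ and $x_{k} > 1/n$,
so $z_{k}-x_{k} < 1-1/n$.
If $k \in K$, then $z \geq 0$ and \eqref{key} give
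\[
 z_{k} - x_{k} \leq \sum_{l \in K \setminus \{k\}} x_{l} \leq \frac{n-1}{n}.
\]
Thus $\|x-z\|_{\infty} \leq 1-1/n$. \qed

\subsection{Proof of Proposition~\ref{PRgamma}}
\label{SCproofgamma}

Keep the minimal representation \eqref{rep}.
Let $x^{i} = \sum_{v \in T_{i}} \lambda_{iv} v$,
and let $v^{i}$ be a point of $T_{i}$ with the largest coefficient.
As in \cite[Section 4.2, Claim 1]{MT} and \cite{Iva15},
\[
 \|x^{i}-v^{i}\|_{\infty}
 \leq \sum_{v \in T_{i} \setminus \{v^{i}\}} \lambda_{iv} \|v-v^{i}\|_{\infty}
 \leq 1-\frac{1}{|T_{i}|}.
\]
Choose a set $I$ of exactly $\mu$ indices such that $|T_{i}|=1$ for $i \notin I$.
Then $\sum_{i \in I} |T_{i}| \leq n+\mu$ by \eqref{count}.
By the Cauchy--Schwarz inequality,
the point $z = v^{1}+\cdots+v^{m} \in W$ satisfies
\[
 \|x-z\|_{\infty}
 \leq \mu - \sum_{i \in I} \frac{1}{|T_{i}|}
 \leq \mu - \frac{\mu^{2}}{n+\mu} = \gamma(n,m).
\]
The comparisons follow from the identities
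\[
 \alpha - \gamma = \frac{\mu \bigl( (n-1)(\mu-1)-1 \bigr)}{n(n+\mu)},
 \qquad
 \beta - \gamma
 = \frac{\sqrt{n\mu}\, \bigl(\sqrt{n}-\sqrt{\mu}\bigr)^{2}}{2(n+\mu)}.
\]
Both differences are nonnegative if $n,m \geq 2$,
and positive if $2 \leq m < n$. \qed

\end{document}
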